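\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Babylon with Many Colors\\ and Rapidly Growing Chip Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Babylon with $n$ chips in any number $c$ of colors, assuming that each
color has at least $C$ times as many chips as the one before, for a large constant
$C=C(c)$. The first player wins if $n-c$ is odd or the rarest color has at most two
chips. The second player wins if $n-c$ is even and the rarest color has at least
five. With at least five chips of the rarest color we also find the mis\`ere
outcome and the Sprague--Grundy value.
\end{abstract}

\section{Introduction}

Babylon is played with $n$ colored chips, each of which initially forms a stack by
itself. A move puts one stack on another, and is legal when the two agree in height
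or in the color of the top chip. Alice moves first, Bob second, and a player who
cannot move loses.

The game is due to Faidutti \cite{F}. Its commercial version, with three chips in
each of four colors, was shown by computer to be a win for Bob; see \cite{G}.
Goadrich and Schlatter \cite{GS} settled the two-color game when $n$ is odd or one
color has at most two chips, and made a start on three colors. Georgakopoulos and
Winkler \cite{GW} finished the two-color case: with $p\le q$ chips of the two
colors, Bob wins if and only if $p+q$ is even and $p\ge3$. We know of no comparable
result for an arbitrary number of colors.

We extend this rule to any number $c$ of colors, provided that the chip counts
satisfy $p_{i+1}\ge Cp_i$ for a constant $C$ depending only on $c$. Alice wins if
$n-c$ is odd or $p_1\le2$, and Bob wins if $n-c$ is even and $p_1\ge5$. For each
$c$ this decides a positive proportion of all starting positions. When $p_1\ge5$ we
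prove more: \emph{either} player can force the game to last exactly $n-c$ moves,
even against an opponent who may pass. This gives the mis\`ere outcome and the
Sprague--Grundy value as well.

The classification is not complete. Our constant $C$ is very large, and we leave
open the cases $p_1=3,4$ with $n-c$ even. For $c=2$ the theorem of \cite{GW} has
neither restriction.

\section{General Observations}

The color of a stack is that of its top chip. Play stops when the stacks have
distinct colors and distinct heights, and if $k$ stacks remain then $n-k$ moves have
been made. So one of the players would like all $c$ colors to survive. We call a
player with this aim \emph{Keeper} (she) and the opponent \emph{Spoiler} (he).
Spoiler is allowed to pass, and a pass does not count as a move.

A stack of height $h$ has been built by exactly $h-1$ moves. Thus after $\tau$ moves
no stack is taller than $\tau+1$, and at most $2\tau$ chips have been touched. Keeper
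will reduce the colors to single stacks one at a time, rarest first, spending on each
a number of moves proportional to its size. The growth condition then guarantees
plenty of untouched chips in all later colors.

For each color she has two tasks. She must build a stack much taller than those of
the finished colors, although Spoiler may have a large supply of small stacks with
which to cover it. She must then protect it while the rest of its color disappears,
although Spoiler can attack it with stacks of many colors. The first task is done by
repeated attempts, each failure using up something that Spoiler needs a long time to
replace. For the second she keeps the much taller stacks of the other colors odd, so
that her own can always escape by doubling.

Both ingredients of this defense have precedents. Saving a threatened stack by
putting it on its attacker is used for one or two red chips in
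\cite[Section~2]{GW}, a case first solved in \cite{GS}, and controlling the parity
of heights is the idea of the even-hill strategy of \cite{GW}. We also borrow from
\cite[Section~2]{GW} Alice's way of eliminating a color with at most two chips. No
result of these papers is assumed.

\section{Notation}

As in \cite{GW}, a \emph{singleton} is a stack of height $1$ and any other stack is a
\emph{hill}. An \emph{$h$-stack} has height $h$. To \emph{join} two stacks of the same
color is to combine them, and to \emph{push} a stack is to join it with a singleton.
A stack \emph{captures} a stack of the same height and another color by being put on
it. A stack is \emph{exposed} if a stack of another color has the same height.

A \emph{round} is a turn of Spoiler followed by a move of Keeper. Each of her
strategies prescribes \emph{forced replies} to certain moves. After any other turn,
which we call \emph{quiet}, she has a \emph{free move}. In a list of replies or of
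free moves she always uses the first that applies. We fix $c\ge2$; there are at most
$c$ colors, and constants in $O(\cdot)$ depend only on $c$.

Play is divided into \emph{stages}, one for each color. A color whose stage is over
has one stack, its \emph{pillar}. The other colors and their stacks are
\emph{active}. The color of the current stage is called \emph{red}, and the other
active colors are \emph{wild}. At the start of a stage the heights of the pillars,
if there are any, will satisfy
\begin{equation}\label{eq:space}
u_1\ge3,\qquad u_{j+1}\ge 8u_j .
\end{equation}
The \emph{reserved} heights for that stage form the set
$F=\bigcup_j\{u_j,2u_j,4u_j\}$. Note that $1,2\notin F$, and that
\begin{equation}\label{eq:sparse}
\text{if $h\in F$, then no height strictly between $h$ and $2h$ is in $F$.}
\end{equation}
A position is \emph{clear} if no active stack has a reserved height. In a clear
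position no pillar is exposed.

Put $f=\max(F\cup\{4\})$ and $d=2^{5c}f$. Each stage has an integer parameter
$R\ge2^{10c}f$, and a stack is \emph{tall} if its height is at least $R$. A clear
position with Keeper to move is \emph{ready} if
\begin{enumerate}
\item[(i)] no color has two tall stacks, and every active stack that is not tall has
height at most $2^{c+1}f$;
\item[(ii)] red has a tall stack, of height $X$ say, and it is not exposed;
\item[(iii)] no wild stack has an even height in $[2^kX,\,2^k(X+d)]$ with
$1\le k\le c$.
\end{enumerate}

\section{Main Results}

\begin{theorem}\label{thm:main}
For every $c\ge2$ there is a constant $C$ such that the following holds. Consider
Babylon with $p_i\ge1$ chips of color $i$, where $p_{i+1}\ge Cp_i$ for $1\le i<c$,
and let $n=p_1+\dots+p_c$.
\begin{enumerate}
\item[(a)] If $n-c$ is odd or $p_1\le2$, the first player wins.
\item[(b)] If $n-c$ is even and $p_1\ge5$, the second player wins.
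\item[(c)] If $p_1\ge5$, either player can force all $c$ colors to survive, even if
the opponent may pass. The Sprague--Grundy value is then $(n-c)\bmod 2$, and in
mis\`ere play the first player wins if and only if $n-c$ is even.
\end{enumerate}
\end{theorem}

We first describe a general stage, and treat small values of $p_1$ afterwards. Most
forced replies are counted by the following observation. Call a round \emph{routine}
if it creates no $2$-stack, and either lowers the number of hills or consists of two
pushes of one hill, the first of which brings it to a height in $F\cup\{8\}$.

\begin{lemma}\label{lem:routine}
If $s$ $2$-stacks have been created since the game began, then the current stage has
had $O(s)$ routine rounds.
\end{lemma}

\begin{proof}
Only the creation of a $2$-stack raises the number of hills, so at most $s$ moves
lower it. If a hill keeps its identity when pushed, at most $2s$ hills have ever
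existed, and each reaches a given height at most once.
\end{proof}

The next lemma carries out Keeper's first task.

\begin{lemma}\label{lem:build}
There is a positive integer $A=A(c)$ with the following property. Suppose that Keeper
is to move in a clear position, fewer than $R-1$ moves have been made, and each active
color has at least $3AR$ singletons. Then she can reach a ready position within $AR$
further moves. The pillars do not change, except that a pillar of height $3$ or $4$
may be doubled, in which case its old height is deleted from $F$.
\end{lemma}

\begin{proof}
We bound the number of moves made while singletons are available; the bound shows
that they do not run out. Call an active color \emph{tall} if it has a tall stack and
\emph{short} otherwise. Initially all are short. \emph{Clutter} means a stack of a
tall color whose height is less than $R$ and is not $1$, $2$ or $4$. A \emph{seed} is
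a stack of a short color with height at least $5$.

When Spoiler creates a stack $S$, the forced replies are as follows.
\begin{enumerate}
\item[(A1)] If $S$ has a reserved height $h\le4$, then $h=u_1$. The lowest pillar
captures $S$, and $h$ is deleted from $F$.
\item[(A2)] If the height of $S$ is not $2$ or $4$, and its color has a tall stack
other than $S$, she joins the two.
\item[(A3)] If $S$ has a reserved height, she pushes it.
\end{enumerate}
These rounds are routine. None of her moves will create an active stack of reserved
height. Hence, whenever Spoiler is to move or she has a free move, the position is
clear and no color has two tall stacks. Below, $u_1$ is the current height of the
lowest pillar.

An \emph{event} occurs when a short color becomes tall, when one tall stack captures
another, or when (A1) is used. At the outset, and at her first free move after each
event, Keeper begins a new \emph{episode}, consisting of the steps below. Let $J$ be
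the number of hills when it begins. We claim that
\begin{quote}
an episode contains $O(J+R)$ free moves, raises the number of hills by $O(R)$, and
ends with an event or a ready position.
\end{quote}
In describing the steps we assume that no event intervenes.

\medskip\noindent\emph{Step 1: sweeping.}
She joins each piece of clutter to the tall stack of its color. New clutter is
removed by (A2), so this takes at most $J$ free moves, and no round raises the number
of hills. If there is now a seed, she goes to Step 3. If there is none, she goes to
Step 2 when red is short and to Step 4 when red is tall.

\medskip\noindent\emph{Step 2: obtaining a seed.}
If $u_1\in\{3,5,6\}$, so that $8,9\notin F$, she changes her replies in two ways during
this step. She does not answer the capture of a red $4$-stack by a tall color, and
she pushes any $8$-stack that appears in a short color. Until a seed appears, all red
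hills have height at most $4$. She creates red $2$-stacks by joining two red
singletons. There are two cases.

\smallskip
\emph{Case 1: $u_1\in\{3,6\}$.} Here $4,5\notin F$. Her free moves are: make a red
$5$-stack; push a red $3$-stack; capture a wild $2$-stack with a red one; join two red
$2$-stacks; create a red $2$-stack.

After she makes a red $4$-stack, Spoiler can prevent a seed only by using his next
quiet turn to capture it. This lowers the number $\Psi$ of wild hills of height at
most $4$. After she creates a red $2$-stack he may capture it, which lowers the number
of wild $2$-stacks and leaves $\Psi$ unchanged. If instead he creates a wild
$2$-stack, she captures it at once. So neither $\Psi$ nor the number of wild
$2$-stacks rises in any round, and he makes at most $2J+O(1)$ captures of these two
kinds. Whenever he fails to capture her new $2$-stack, she makes a red $4$-stack or a
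seed within two free moves. Thus a seed appears after $O(J+1)$ free moves. Meanwhile
the number of wild hills does not rise, and red gains at most three hills, since she
creates one only when red has at most one.

\smallskip
\emph{Case 2: all other situations.} Here $3,6\notin F$. Her free moves are: make a
red stack of unreserved height $5$, $6$ or $7$; push a red $2$-stack; create a red
$2$-stack. The first option is available if red has two hills of heights $(3,3)$,
$(2,4)$ or $(3,4)$, and also if red has a $4$-stack and $5\notin F$. So when she does
not make a seed, she leaves the red hills in one of four forms:
\begin{enumerate}
\item[($\alpha$)] a lone $2$-stack;
\item[($\beta$)] a lone $3$-stack;
\item[($\gamma$)] some $4$-stacks and one $2$-stack (only if $u_1=5$);
\item[($\delta$)] a $3$-stack and at least one more hill, all of height $2$ or $3$.
\end{enumerate}
Call a capture of, or by, a red hill a \emph{parry}. A parry at height $3$ creates a
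seed, since tall colors have no $3$-stacks. Consider Spoiler's next quiet turn in each
form.

In form ($\delta$) he must parry so as to leave a lone $3$-stack, or a seed appears
within two free moves; she then restores ($\delta$). In form ($\gamma$) he must also
parry, and her move produces a seed, ($\gamma$) or ($\beta$). In form ($\beta$),
pushing the $3$-stack leads to a seed or ($\gamma$), and anything else to a seed or
($\delta$). Form ($\alpha$) persists only if he parries, and is never reached from
another form.

Apart from $O(1)$ exceptions, therefore, each quiet turn is a parry, or a push in form
($\beta$) that is followed by a parry. Each parry that creates no seed lowers the
quantity
\[
2\,(\text{number of wild $2$-stacks})+(\text{number of wild $4$-stacks}),
\]
and only the exceptional turns can raise it. So a seed appears after $O(J+1)$ free
moves. All but $O(1)$ of the $2$-stacks she creates are followed by a parry, so the
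number of hills rises by $O(1)$.

\smallskip
In either case she now sweeps up any $8$-stacks left in tall colors, as in Step 1,
while still pushing $8$-stacks of short colors. During this sweep a seed can be
captured only by a short color, which produces another seed. She then goes to Step 3.

\medskip\noindent\emph{Step 3: growing a seed.}
Let $M$ be the greatest height of a seed. There is no clutter on Spoiler's turns, so
$M$ never decreases. She chooses a seed of height $M$ and keeps to it until $M$
increases. If $M+1\notin F$, she pushes it. If $M+1\in F$, she joins it to another hill
of its color; the new height lies in $[M+2,2M]$ and is unreserved by
\eqref{eq:sparse}. If there is no such hill, she creates a $2$-stack of that color.
Spoiler can then keep $M$ from increasing only by capturing this $2$-stack, and she
creates another. Each such exchange uses up a $2$-stack of another color and leaves
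the number of hills unchanged.

Thus each increase of $M$ adds $O(1)$ hills. It takes at most one free move, except at
$|F|$ values of $M$, where it takes $O(J+R)$. After fewer than $R$ increases a short
color becomes tall, which is an event.

\medskip\noindent\emph{Step 4: getting ready.}
Now red has a tall stack, of height $X_0$ say, and all active stacks that are not tall
have height at most $4$. Call a height \emph{critical} if it is even and lies in
$[2^kX_0,\,2^k(X_0+2d)]$ for some $1\le k\le c$. In this step she omits (A2). On a free
move she captures with the tall red stack if it is exposed, which is an event.
Otherwise she pushes a wild stack of critical height, and if there is none she stops.

Initially fewer than $c$ wild stacks have critical height. A quiet turn that does not
create such a stack either ends the step or lets her lower their number, so there are
at most $c$ of these turns. Every other round produces a tall wild stack or a stack of
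height at most $f+1$. Hence the active stacks that were not tall never exceed
$2^{c+1}f$ unless they are joined to a tall one. In particular no new tall stack
arises, and the tall red stack grows by at most $c2^{c+1}f\le d$. Each tall stack is
pushed at most once from each critical height, so there are $O(R)$ free moves. If she
stops, the position is ready. This proves the claim.

\medskip
It remains to bound the number of episodes. By the claim and Lemma~\ref{lem:routine},
the first $N$ episodes contain $O(N^2R)$ moves. Give a tall stack of height $h$ the
rank $\lfloor\log_2(h/R)\rfloor$; during these episodes every rank is at most
$2\log_2N+O(1)$. At each of Spoiler's turns, list the ranks of the at most $c$ tall
stacks in decreasing order. The list never decreases lexicographically. It increases
strictly when a color becomes tall, and also when a tall stack is captured, for then
two entries $r$ are replaced by one entry $r+1$. Since (A1) is used at most once,
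counting the possible lists gives $N=O((1+\log N)^c)$. Hence $N=O(1)$, and the number
of moves is $O(R)$.
\end{proof}

We turn to Keeper's second task.

\begin{lemma}\label{lem:finish}
For every positive integer $K$ there is $B=B(c,K)$ with the following property.
Suppose that $R\ge B$, the position is ready, at most $KR$ moves have been made, and
red has at most $KR$ stacks. Suppose also that there is a wild color, and that each
wild color has at least $3BR$ singletons. Then within $BR$ further moves Keeper can
reach a position, with herself to move, in which red has only one stack, this stack is
tall, and neither it nor any pillar is exposed. Each pillar is doubled at most once
and is otherwise unchanged.
\end{lemma}

\begin{proof}
Let $X$ and $a$ be the current heights of the tallest and the shortest red stack. Let
$W$ be a large multiple of $R$, to be fixed below. A height is \emph{barred} if it is
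reserved, or equals $X$, or is even and lies in $[2X+2,W]$. When Spoiler creates a
stack $S$, the forced replies are as follows.
\begin{enumerate}
\item[(B1)] If $S$ is wild and has a barred height, she pushes it.
\item[(B2)] If $S$ is red, has increased $X$, and is exposed, she captures with it.
\item[(B3)] If $S$ is red and has a reserved height, and red has a shorter stack, she
joins the two.
\item[(B4)] If $S$ is red and has the height of a pillar, the pillar captures it.
\end{enumerate}
She stops when she has a free move and red has one stack. Until then her free moves
are these.
\begin{enumerate}
\item[(F1)] Push a wild stack of barred height.
\item[(F2)] Capture a red singleton with a wild one.
\item[(F3)] Push a wild stack of height $X+a$.
\item[(F4)] Join a tallest red stack to another red stack of height $a$.
\end{enumerate}
None of these moves creates a wild stack of barred height; for (F3), note that
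$X<X+a+1\le2X+1$. So, as long as (B2) leads to an unexposed stack, the only wild stacks
of barred height on Spoiler's turns are \emph{leftovers}, which have had such a height
since the outset. A tallest red stack is then never exposed on his turn, and neither
$X$ nor $a$ decreases.

\medskip\noindent\emph{The pillars are safe.}
By \eqref{eq:sparse}, Keeper creates no active stack of reserved height. She leaves one
that Spoiler has created only if it is red, its height $h$ is not that of a pillar, and
$a=h$. Suppose that (B4) is used with a pillar of height $u$. Then $a=u$, since (B3)
did not apply, so no red stack of height $2u$ has been left earlier. As $2u$ is
reserved, the doubled pillar is not exposed. All remaining red stacks are taller than
$u$, so every red stack created later is taller than $2u$, and this pillar is not
doubled again.

\medskip\noindent\emph{The reply {\rm(B2)} is safe while $X\le W/2$.}
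It produces an even height that was barred before Spoiler's move, so we need only rule
out a leftover at that height. There are fewer than $c$ leftovers, and each free move
removes one while any remain. During that time Spoiler has fewer than $c$ quiet turns.
A forced round that does not involve a tall stack produces a height less than $2f$.
It follows from (i), by induction on time, that no new tall stack arises and that the
other active stacks have height at most $2^{2c+1}f$.

Each use of (B2) removes a tall wild stack, so it is used fewer than $c$ times in this
period. Each time Spoiler enlarges the tall red stack, either his turn is quiet or
(B2) follows. He therefore adds at most $2c\cdot2^{2c+1}f\le d$ chips to it. If $X_0$
was its initial height, the $k$th use of (B2) produces an even height in
$[2^kX_0,\,2^k(X_0+d)]$. By (iii), no leftover has such a height.

\medskip\noindent\emph{There are few free moves.}
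The following estimates hold as long as the strategy is safe, and they do not involve
$W$. Call a move \emph{low} if it creates a stack of height less than $R$, and a
\emph{birth} if it creates a tall stack from two that are not tall. We count both from
the beginning of the game. Let $\varphi$ be the number of free moves made so far under
the present strategy. Forced rounds create no $2$-stacks, and those that contain a low
move are routine. So Lemma~\ref{lem:routine} gives $O(KR+\varphi)$ low moves. The two
stacks used in a birth were built by at least $R-2$ low moves, and different births use
different low moves. Hence there is $g=g(c)\ge1$ such that, with
\[
b=g\,(K+\varphi/R),
\]
there have been at most $bR$ low moves and at most $b$ births. It follows that at most
$b$ moves have combined two tall stacks.

There are at most $c+KR\le2KR$ moves (F1) and (F2), and they precede all other free
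moves. Divide the time after them into \emph{spells}, the maximal periods in which $X$
and $a$ are constant. The stacks pushed by (F3) in one spell have no chips in common,
and each contains the result of a birth. So $\varphi$ rises by at most $b+1\le2b$ in a
spell, where $b$ is evaluated at its end. If $R\ge4g$, a spell therefore multiplies $b$
by at most
\[
(1-2g/R)^{-1}\le e^{4g/R}.
\]
Since $b\le3gK$ when the first spell begins, throughout the first $(K+4)R$ spells we
have
\[
b\le b_0:=3gKe^{4g(K+4)}.
\]

A spell ends in one of three ways. The number of red stacks may fall, which happens at
most $KR$ times. A red stack may make a capture with a tall result, which happens at
most $2b$ times. Or a low capture by a red stack may raise $a$ to a value below $R$,
which happens at most $R$ times. If $R>b_0$, then $(K+1)R+2b_0+1<(K+4)R$. So there are
fewer than $(K+4)R$ spells, and $b\le b_0$ and $\varphi\le b_0R$ hold throughout.

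\medskip\noindent\emph{The choice of $W$.}
Let $\omega$ be the sum of $h-1$ over the heights $h$ of all stacks that are red or are
not tall. Initially $\omega\le KR$. The capture of a tall wild stack by a red one at
most doubles $\omega+1$, and happens at most $b_0$ times. Any other move raises
$\omega$ by at most $1$, and does so only if it is low, is a birth, or joins two red
stacks. Hence
\[
X\le\omega+1\le2^{b_0}(2K+3b_0)R .
\]
Take $W$ to be twice this bound. By induction on time, the strategy is always safe.

Finally, (B2) is used at most $b_0$ times. The stack containing the result of a given
birth is pushed by (B1) at most $W$ times, so (B1) is applied to tall stacks at most
$b_0W$ times. The other forced rounds are routine. The total number of moves is thus at
most $BR$ for a suitable $B=B(c,K)$, which we also take larger than $c$, $4g$ and
$b_0$.
\end{proof}

Together the last two lemmas give a complete stage.

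\begin{lemma}\label{lem:stage}
There is $D=D(c)$ with the following property. Suppose that Keeper is to move after
$\tau$ moves, and that the pillars are unexposed and satisfy \eqref{eq:space}. Suppose
that red began the game with $p\ge D(\tau+1)$ chips, and each wild color with at least
$Dp$. Then she can reduce red to one stack, at least $2^{10c}$ times as tall as any
pillar is now, while multiplying the height of each pillar by at most $4$. At that
point fewer than $Dp$ moves have been made in all, neither the red stack nor any pillar
is exposed, and either she is to move or the game is over.
\end{lemma}

\begin{proof}
She first makes the position clear. She pushes each new active stack of reserved height
at once, and uses her free moves to push the at most $\tau$ old ones. By
Lemma~\ref{lem:routine} this takes $O(\tau+1)$ moves.

Put $R=\lfloor p/(10A)\rfloor$ and $K=20A$. We have $f\le4(\tau+1)$, so if $D$ is large
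then $R\ge2^{10c}f$, $R\ge B(c,K)$, and Lemma~\ref{lem:build} applies. In the resulting
ready position at most $(A+1)R$ moves have been made, and red has at most $p\le KR$
stacks. If there is a wild color, Lemma~\ref{lem:finish} completes the stage, and the
total number of moves is at most $(A+B+1)R<Dp$.

If red is the last color, she joins each stack that Spoiler creates to the tall one.
When he passes or enlarges the tall stack himself, she joins any other red stack to it.
The position is clear on all his turns, so the game ends with the pillars and one tall
red stack. This takes fewer than $p$ moves.
\end{proof}

Lemma~\ref{lem:stage} does not cover the first stage when $p_1$ is small. There are no
pillars in that stage, and any bound on its length will do.

\begin{lemma}\label{lem:open}
For every $p\ge1$ there is $T(p)$ with the following property. Let the game begin with
$p$ red chips and one or more wild colors, each with at least $3T(p)$ chips. Suppose
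that $p\ge5$, or that Keeper moves first and Spoiler's reply is not a pass. Then within
$T(p)$ moves she can reach a position, with herself to move, in which red has one
stack, unexposed and of height at least $3$.
\end{lemma}

\begin{proof}
Her first aim is an unexposed red stack of height at least $3$, at a time when no wild
stack is taller than $7$. If she starts and he must reply, she captures a wild
singleton with a red one. He either pushes this $2$-stack, or creates another on which
she puts hers. Both achieve the aim.

Now let $p\ge5$. Write $Q$ for any position, with Spoiler to move and at least two red
singletons, whose hills are a red $2$-stack and at most one wild $4$-stack. If she makes
the first move, she reaches $Q$ by the capture just described. If he opens with a red
$2$-stack, she pushes it. If he opens with a wild $2$-stack, she captures a wild
singleton with a red one, leaving at least three red singletons. Should he capture her
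$2$-stack, she makes another in the same way; should he push his own, she pushes it
again. Both lines lead to $Q$. After any other turn the aim has been achieved, or she
achieves it by pushing her $2$-stack.

The last sentence also applies to his turn from $Q$, unless he joins the last two red
singletons. Red then consists of two $2$-stacks. If there is no wild $4$-stack, she
joins them. If there is one, she pushes it. He can then neither capture a red stack nor
create a wild $4$-stack in one move, and she joins the red stacks if he has not done so.
Thus the aim is always achieved.

Call the red stack so obtained the \emph{leader}, and let $X$ be its current height.
Bar the height $X$ and the even heights in $[2X+2,W]$, where $W$ is fixed below. No wild
stack has a barred height now. As in (B1) and (B2), she pushes any new wild stack of
barred height, and captures with the leader whenever Spoiler enlarges it and leaves it
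exposed. The leader is then safe as long as $X\le W/2$. While red has three or more
stacks, her free move is to join two of them other than the leader. Once red has one
stack, she stops at her next free move.

Suppose that on a free move red has just the leader and one other stack, of height $a$.
If the latter is exposed and $2a\ne X$, she captures it with a wild stack, leaving red
with the unexposed leader alone. If it is exposed and $2a=X$, she captures with it,
making a second red $X$-stack. If it is not exposed, she renames the two stacks if
necessary so that $2\le a\le X$, and plays (F3) or (F4). From her first such free move
on, neither red stack is exposed on Spoiler's turn.

Apart from at most one capture by each player when red has two stacks, every capture by
a red stack occurs in a round that lowers the number of red stacks. So there are at most
$p+2$ such captures, and each at most doubles the total height of the red stacks. This
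total is therefore bounded in terms of $p$, and we take $W$ to be twice the bound.

It remains to bound the number $m$ of moves (F3). They all push stacks of the same
height $t=X+a$, and these stacks have no chips in common. The number $J$ of hills at the
first of them is bounded in terms of $p$, and at least $m-J$ of the $m$ stacks were built
from singletons after that time. Keeper creates no wild stack of height $2$ or $t$ in
this period, and neither height is barred, so each of these stacks cost Spoiler two
quiet turns. He had fewer than $m$ quiet turns, whence $m\le2J$. The numbers of free
moves and of $2$-stacks created are thus bounded in terms of $p$. So is the number of
forced pushes, since there are at most $W$ for each $2$-stack created.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be the largest value of $T(p)$ for $p<2D$, and put
$C=\max\{D^2,\,D(T+5),\,3T\}$.

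Suppose that $p_1\ge5$, or that Keeper starts and Spoiler does not pass. She plays the
first stage by Lemma~\ref{lem:stage} if $p_1\ge2D$, and by Lemma~\ref{lem:open}
otherwise. She plays the later stages, in order, by Lemma~\ref{lem:stage}. When stage
$i\ge2$ begins we have $\tau+1\le\max\{Dp_{i-1},T+1\}$, so $p_i\ge D(\tau+1)$ as
required. Each new pillar is at least $2^{10c}$ times as tall as the earlier ones were
when its stage began, and a pillar grows by a factor of at most $4^c$ in the whole game.
So \eqref{eq:space} always holds. Hence all $c$ colors survive, and the game lasts $n-c$
moves.

Taking Bob as Keeper proves (b), and taking Alice as Keeper proves (a) when $n-c$ is
odd. We have also proved the first assertion of (c). The mis\`ere outcome follows,
because the player favored by a game of $n-c$ moves can act as Keeper.

For $p_1\ge5$ the Sprague--Grundy value is $0$ when $n-c$ is even, by (b). When $n-c$ is
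odd, add a Nim heap of one counter to the game. Bob plays as Keeper, treats the removal
of the counter as a pass, and takes it himself only if Babylon is over. The sum lasts
$n-c+1$ moves, so Bob wins it, and the value is $1$.

Finally, let $n-c$ be even and $p_1\le2$. If $p_1=1$, Alice captures the chip of
color~$1$. If $p_1=2$, she joins the two chips of color~$1$; Bob must create a $2$-stack
of another color, and she captures hers with it. At her next turn at most four moves
have been made, and $p_2\ge5D$. She now preserves the other $c-1$ colors by
Lemma~\ref{lem:stage}, as above. The game lasts $n-c+1$ moves, an odd number, and she
wins.
\end{proof}

\end{document}
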